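# Accelerated Distributed Averaging Without Leaving the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract**—In memoryless distributed averaging with nonnegative weights, every estimate is a convex combination of the initial data. Two taps of node memory reduce the convergence time to roughly its square root, but this property is lost: on a chain of $N$ nodes, the optimally tuned two-tap algorithm turns data in $[0,1]$ into values of order $-\sqrt N$. We show that the loss is avoidable on every fixed network with symmetric nonnegative weights. Given $N$ and a lower bound $\delta$ on the spectral gap, we construct a schedule that raises the mixing parameter gradually to its optimal value. The matrix that maps the initial data to the current estimates is then doubly stochastic at every iteration. The update remains linear and uses two taps, the asymptotic rate is unchanged, and accuracy $\varepsilon$ is reached in $O(\delta^{-1/2}[\log^3(N/\delta)+\log(1/\varepsilon)])$ iterations. We also determine the price of not knowing the gap. A polynomial filter that is nonnegative for all such weight matrices on $N$ nodes needs $N^{1/2-o(1)}\delta^{-1/2}$ iterations to halve the error at gap $\delta\le 1/N$, and two taps attain $\sqrt{N/\delta}$ up to a logarithmic factor.

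**Index Terms**—Distributed signal processing, average consensus, linear prediction, overshoot, nonnegative matrices.

## I. Introduction

In the average consensus problem, the nodes of a network compute the mean of their initial values by exchanging messages with their neighbors. The standard algorithm is the recursion $x(t+1)=Wx(t)$ [1], [2]. When $W$ is symmetric and stochastic, every estimate is at all times a weighted average of the data. Workloads therefore stay nonnegative, probability vectors remain probability vectors, covariance matrices remain positive semidefinite, and any convex constraint satisfied by the data continues to hold. The drawback is speed: if the spectral gap is $\delta$, about $1/\delta$ iterations are needed to halve the error.

Oreshkin, Coates and Rabbat [3] showed that mixing the neighborhood average with a two-tap linear prediction reduces this time scale to $1/\sqrt\delta$. Their update places a negative weight on the previous state. They observed that the resulting operator need not be contracting, and they analyzed its convergence time in the limit of high accuracy. We will see that the transient can indeed be severe, with estimates leaving the range of the data by a factor of order $\sqrt N$.

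This paper asks whether the two advantages can be combined. The answer is yes, for every symmetric stochastic weight matrix with a known lower bound on its gap. It suffices to switch the predictor on gradually. Although the updates then have negative coefficients, their composition has none.

### A. Related Work

Second-order iterations go back to numerical linear algebra [4] and were introduced to load balancing in [5]. Longer memory does not improve the worst-case asymptotic rate when only an interval containing the spectrum is known [6], [7]. Olshevsky [8] used momentum to obtain convergence time linear in $N$ on every connected graph. These results do not keep the estimates in the convex hull of the data. In load balancing, Akbari et al. [9] avoid negative load by assuming a sufficiently large minimum initial load.

Time-varying two-tap coefficients appear in the Chebyshev method [4] and in the Jacobi iteration of Berthier, Bach and Gaillard [10]. On integer lattices, the Jacobi iteration has a scaling limit with a nonnegative kernel [11]. This is the closest precedent for our result, but it concerns a limit on a particular family of graphs.

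Lifted Markov chains accelerate averaging with nonnegative weights [12], [13]. They are designed for a given topology and are limited by its conductance [13], [14]. Pseudo-liftings [15] and spanning-tree schemes (see [16]) avoid this limit through a global routing structure. To our knowledge, no earlier result combines nonnegativity with the square-root speed-up for an arbitrary given weight matrix.

Our proofs use several existing ideas. Lemma 2 uses the barrier method of [17], [18]. Lemma 3 is a complex-time relative of an inequality of Sağlam [19], and is proved with a weighted energy in the manner of Davies [20]. Theorem 2(a) relies on a theorem of Micchelli and Willoughby [21].

### B. Summary of Contributions

All results concern synchronous iterations with a fixed symmetric stochastic weight matrix.

The main result, Theorem 1, is an explicit schedule for the mixing parameter that depends only on $N$ and a gap bound $\delta$. It keeps every estimate in the convex hull of the data, exactly and at all times. It attains the optimal asymptotic rate of [3] after an initial phase of $O(\delta^{-1/2}\log^3(N/\delta))$ iterations.

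Theorem 2 shows that polynomial filters need the gap bound for this, and identifies the best order of speed without it. On the chain, the convergence time has exponent $2$ in $N$ without memory. Subject to the convex hull guarantee, the best exponent is $3/2$ without knowledge of the gap and $1$ with it.

Theorem 3 shows that no spectral information is needed if a small fixed error is tolerated. Two taps then reproduce, at each iteration $t$, the state that memoryless consensus reaches after $\Omega(t^2/\log N)$ iterations.

### C. Paper Organization

Section II defines the model, and Section III states the results. Section IV discusses examples and limitations. Section V contains the proofs, and Section VI concludes.

## II. Problem Formulation

The network has $N\ge2$ nodes. A *weight matrix* is a symmetric $N\times N$ matrix $W$ with nonnegative entries and $W\mathbf 1=\mathbf 1$. Nodes $i\neq j$ communicate only if $W_{ij}>0$. Let $J=\mathbf 1\mathbf 1^T/N$. For $0<\delta<1$, we say that $W$ has *gap at least $\delta$* if $\|W-J\|_2\le1-\delta$.

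Inequalities between matrices are entrywise, and $\|\cdot\|_\infty$ is the maximum absolute row sum. Logarithms are natural, and $\ell=\log(2N)$.

We use the algorithm of [3] with predictor coefficients $(-1,0,2)$, which belong to the family found to be asymptotically optimal there. We allow the mixing parameter to depend on time:

$$x(t+1)=(1+\alpha_t)Wx(t)-\alpha_t\,x(t-1),\qquad x(-1)=x(0).\tag{1}$$

Then $x(t)=P_tx(0)$, where $P_t=p_t(W)$ and $p_t$ is a polynomial of degree $t$ with $p_t(1)=1$. The *convergence time* $T_c(\varepsilon)$ is the least $t$ such that $\|P_s-J\|_2\le\varepsilon$ for all $s\ge t$. Put

$$\rho=1-\delta,\qquad g=\sqrt{1-\rho^2},\qquad \alpha^\star=\frac{1-g}{1+g},$$

so that $\sqrt\delta\le g\le\sqrt{2\delta}$. When $\rho=\lambda_2(W)=\|W-J\|_2$, the optimal constant parameter is $\alpha^\star$, and its asymptotic convergence factor is $\sqrt{\alpha^\star}$ [3].

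We call the algorithm *order preserving* on $W$ if $P_t\ge0$ for every $t$. Since $P_t$ is symmetric and $P_t\mathbf 1=\mathbf 1$, this says that every $P_t$ is doubly stochastic. Equivalently, for vector-valued data of any dimension, all estimates lie in the convex hull of the initial values.

It is convenient to specify a schedule by numbers $\gamma_t\in(0,1]$, with

$$\alpha_t=\frac{1-\gamma_t}{1+\gamma_t}.$$

Thus $\gamma_t=1$ gives a memoryless step, and $\gamma_t=g$ gives $\alpha^\star$. A schedule is *regular* if $\gamma_0=1$ and $0\le 1/\gamma_t-1/\gamma_{t-1}\le1/2$ for all $t\ge1$.

## III. Main Results

We first quantify the overshoot of the constant-parameter algorithm and then show how to remove it. The last two subsections concern operation without knowledge of the gap. Proofs are deferred to Section V.

### A. Overshoot with a Constant Mixing Parameter

**Proposition 1.** *Let $W$ be the Metropolis–Hastings matrix of the $N$-node chain, with weight $1/3$ on each edge. Let $\alpha_t=\alpha^\star$ for all $t$, with $\rho=\lambda_2(W)$. There is an absolute constant $c>0$ such that, for all sufficiently large $N$, some $x(0)\in[0,1]^N$ gives $x_1(N)\le-c\sqrt N$.*

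### B. Order-Preserving Acceleration

**Theorem 1 (Acceleration without overshoot).** *Let $R$ be an integer with*

$$R\ge 2\cdot10^5\,g^{-1}\log(2N)\log(2N/g),$$

*and use the schedule*

$$\gamma_t=\max\{g,\ \min\{1,\,e^{1-t/R}\}\}.\tag{2}$$

*Then the following hold for every weight matrix $W$ with gap at least $\delta$.*

*(a) The matrix $P_t$ is doubly stochastic for every $t\ge0$.*

*(b) With $t_0=\lceil R(1+\log(1/g))\rceil$,*

$$\|P_{t_0+n}-J\|_2\le(2n+1)(\alpha^\star)^{n/2},\qquad n\ge0.$$

*In particular, for the smallest admissible $R$ and $0<\varepsilon<1$,*

$$T_c(\varepsilon)=O\!\left(\frac{\log^3(N/\delta)+\log(1/\varepsilon)}{\sqrt\delta}\right).$$

No assumption is made on the topology, the degrees or the size of the nonzero weights. The nodes need only a common iteration counter, an upper bound on $N$ and a lower bound on the gap.

Part (b) gives the asymptotic convergence factor $\sqrt{\alpha^\star}$, so the processing gain established in [3] is retained in full. By the extremal property of Chebyshev polynomials, no polynomial filter has a better worst-case factor on this class of matrices, even if overshoot is allowed. The cost of order preservation is an additive term that does not depend on $\varepsilon$.

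The lazy Metropolis matrix has gap $\Omega(N^{-2})$ on every connected graph [8]. This gives the following consequence.

**Corollary 1.** *With lazy Metropolis weights, a schedule depending only on $N$ is order preserving on every connected $N$-node graph and has $T_c(\varepsilon)=O(N[\log^3N+\log(1/\varepsilon)])$.*

### C. The Value of Initialization

Theorem 1 requires a valid bound on the gap, and obtaining one is the initialization problem considered in [3]. One might instead ask for an algorithm that is order preserving on every weight matrix.

**Theorem 2 (Unknown gap).** *Let $0<\delta<1$ and $M=\min\{N,1/\delta\}$.*

*(a) The schedule $1/\gamma_t=\max\{1,t/\kappa_t\}$, with $\kappa_t=800N\log(t+3)$, is order preserving on every weight matrix. If $W$ has gap at least $\delta$ and $e^{-N}\le\varepsilon\le1/2$, then*

$$T_c(\varepsilon)=O\!\left(\sqrt{M/\delta}\;\log\frac N{\delta\varepsilon}\right).$$

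*(b) For each $\eta\in(0,1/2)$ there is a constant $c_\eta>0$ with the following property. Let $p$ be a real polynomial of degree at most $t$ such that $p(1)=1$ and $p(W)\ge0$ for every $N\times N$ weight matrix. If $|p(1-\delta)|\le1/2$, then*

$$t\ge c_\eta\,M^{1/2-\eta}\,\delta^{-1/2}.$$

Part (b) applies to any linear algorithm whose state is a polynomial in $W$ applied to $x(0)$, with coefficients chosen independently of $W$. The length of the memory is unrestricted. The bound holds for the time to halve the error on any network having $1-\delta$ as an eigenvalue.

### D. Prediction of the Memoryless Trajectory

The motivation for memory in [3] is that a node can forecast its future values and skip ahead. Proposition 1 shows that the constant-parameter algorithm does not literally do this, since the memoryless trajectory stays in $[0,1]^N$. With a suitable schedule, the forecast is accurate at every node.

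**Theorem 3 (Prediction).** *There is an absolute constant $C$ with the following property. Let $0<\varepsilon\le1$, $\kappa=C\varepsilon^{-1}\log(2N)$ and $1/\gamma_t=\max\{1,t/\kappa\}$. There are integers $n_t\ge t^2/(24\kappa)$ such that, for every weight matrix $W$ and every $t$,*

$$\|P_t-W^{n_t}\|_\infty\le\varepsilon.$$

Approximating a single power $W^n$ by a polynomial of degree about $\sqrt n$ is classical [22], [23]. Here one two-tap recursion follows the whole trajectory, with no target time fixed in advance.

## IV. Examples and Discussion

The table lists the iterations needed to halve the error with lazy Metropolis weights, omitting logarithmic factors. All three algorithms are order preserving.

| Topology | Memoryless | Gap unknown (Theorem 2) | Gap known (Theorem 1) |
|---|---|---|---|
| Chain | $N^2$ | $N^{3/2}$ | $N$ |
| Two-dimensional grid | $N$ | $N$ | $N^{1/2}$ |
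| Two equal bounded-degree expanders joined by an edge | $N$ | $N$ | $N^{1/2}$ |

The last example shows that $P_t$ is not a short product of nonnegative local steps in disguise. Start with ones on one side and zeros on the other. A doubly stochastic one-hop step moves at most one unit across the bridge, so any product of such steps needs $\Omega(N)$ factors.

The form of (2) has a simple explanation. The matrix $P_t$ resembles memoryless consensus run for an effective time $\tau$, which grows by about $1/\gamma_t$ per iteration. Up to logarithmic factors in the exponents, we will show that its negative part is at most $\exp(-\gamma_t^2\tau)$, while every entry of the memoryless kernel is at least $\exp(-1/(\delta\tau))$. The second quantity dominates when $\gamma_t\tau$ is somewhat larger than $\delta^{-1/2}$. Holding $\gamma_t\tau$ at this level makes $\tau$ grow geometrically.

Two limitations should be noted. First, the guarantee compares $x(t)$ with $x(0)$. It does not say that the range shrinks at every step, and it does not bound the flows within an iteration, as the stronger notion of nonnegative load in [9] requires. Second, the constants have not been optimized. The theorems describe scaling laws, and we do not claim a practical gain for small networks.

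## V. Proofs of Main Results and Discussion

Throughout this section,

$$L=I-W^2,\qquad H(z)=e^{-zL}.$$

The eigenvalues of $L$ lie in $[0,1]$, and $H(s)$ is a weight matrix for $s\ge0$.

The proof of Theorem 1 has three parts. We first approximate $P_t$ by a linear functional of $z\mapsto H(z)$ that is positive on certain products of linear factors. We then expand $H$ in such products with nonnegative coefficients. Finally, we compare the exponentially small error with the smallest entry of $H$.

### A. The Iteration Polynomials

Let $0<a\le1$ and $\tau\ge1$. A polynomial $p$ is an *$(a,\tau)$-filter* if

$$p(\lambda)=\lambda^\sigma F(1-\lambda^2),\qquad F(\mu)=\prod_l(1-h_l\mu),$$

where $\sigma\in\{0,1\}$, $1\le h_l\le1/a$ and $\sum_lh_l=\tau$, and if

$$|p(\lambda)|\le\exp\big(-\tau\min\{1-\lambda^2,a\}\big),\qquad -1\le\lambda\le1.\tag{3}$$

We always write $k=a\tau$.

**Lemma 1.** *For a regular schedule and $t\ge2$, the polynomial $p_t$ is an $(a,\tau)$-filter with $a=\gamma_t^2/2$ and*

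$$\max\Big\{\frac t3,\ \frac16\sum_{s<t}\frac1{\gamma_s}\Big\}\le\tau\le t^3.$$

*Proof.* We have $p_0=1$, $p_1=\lambda$ and

$$(1+\gamma_s)p_{s+1}+(1-\gamma_s)p_{s-1}=2\lambda p_s.\tag{4}$$

Let $c_s=(1-\gamma_s)(1+\gamma_{s-1})/4\ge0$. Up to a constant factor, $p_t$ is the characteristic polynomial of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{c_1},\dots,\sqrt{c_{t-1}}$. It therefore has real zeros, and it has the parity of $t$. For $1\le s\le t$, regularity gives

$$4c_s=1-\gamma_s\gamma_{s-1}\big(1-1/\gamma_s+1/\gamma_{s-1}\big)\le1-a.$$

Fix $\lambda_0\ge\sqrt{1-a}$ and put

$$u_s=\frac{(1+\gamma_s)p_{s+1}(\lambda_0)}{2\lambda_0p_s(\lambda_0)}.$$

Then $u_0=1$ and $u_s=1-c_s/(\lambda_0^2u_{s-1})$. By induction, $p_s(\lambda_0)>0$ and $u_s\ge1/2$ for $s\le t$. Hence every zero of $p_t$ satisfies $\lambda^2<1-a$. Pairing opposite zeros gives the required factorization, with $\lfloor t/2\rfloor$ factors. It also gives (3) when $1-\lambda^2\le a$.

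Now take $\lambda_0=\sqrt{1-a}$ and $|y|<1$. The numbers $q_s=p_s(\lambda_0y)/p_s(\lambda_0)$ satisfy $u_sq_{s+1}+(1-u_s)q_{s-1}=yq_s$. For $Q_s=q_s^2+q_{s-1}^2-2yq_sq_{s-1}$, this implies

$$Q_{s+1}-Q_s=-(2u_s-1)(q_{s+1}-q_{s-1})^2\le0.$$

Thus $(1-y^2)q_t^2\le Q_t\le Q_1=1-y^2$. It follows that $|p_t(\lambda)|\le p_t(\lambda_0)\le e^{-a\tau}$ for $|\lambda|\le\lambda_0$, which completes (3).

Finally, let $D_s=p_{s+1}'(1)-p_s'(1)$. Then $D_0=1$, and (4) gives $(1+\gamma_s)D_s=2+(1-\gamma_s)D_{s-1}$. If $D_{s-1}\ge1/(2\gamma_{s-1})$, regularity gives $D_{s-1}\ge(1-\gamma_s)/(2\gamma_s)$, and hence $D_s\ge(1+\gamma_s)/(2\gamma_s)$. So $D_s\ge1/(2\gamma_s)$ for all $s$, and

$$3\tau\ge2\tau+\sigma=p_t'(1)\ge\tfrac12\sum_{s<t}1/\gamma_s.$$

The other bounds follow from $\lfloor t/2\rfloor\le\tau\le t/\gamma_t^2$ and $1/\gamma_t\le1+t/2\le t$. ∎

### B. The Filter as a Linear Functional

For an $(a,\tau)$-filter and an entire function $\varphi$ of $z$, define

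$$\mathcal L\varphi=\Big[\prod_l\Big(1+h_l\frac d{dz}\Big)\varphi\Big](0),\qquad b_n=\mathcal L[(z-\tau)^n].$$

Then $b_0=1$, $b_1=0$ and $\mathcal Le^{-z\mu}=F(\mu)$. We have $|(1-x)e^x|\le e^{|x|^2/2}$ for complex $x$, and $\sum_lh_l^2\le\tau^2/k$. Therefore

$$e^{\tau\mu}F(\mu)=\sum_{n\ge0}\frac{b_n(-\mu)^n}{n!},\qquad |e^{\tau\mu}F(\mu)|\le\exp\frac{|\tau\mu|^2}{2k}\quad(\mu\in\mathbb C).\tag{5}$$

**Lemma 2.** *Let $p$ be an $(a,\tau)$-filter, and let $m\ge1$ be an integer with $k\ge128m$.*

*(a) There are real numbers $z_1,\dots,z_m$ with $|z_i-\tau|\le3\tau\sqrt{m/k}$ such that, for any affine functions $A_1,\dots,A_n$ with $n\le m$,*

$$\mathcal L[A_1\cdots A_n]=\mathbb E\,[A_1(z_{\pi(1)})\cdots A_n(z_{\pi(n)})],$$

*where $\pi$ is a uniformly random permutation of $\{1,\dots,m\}$.*

*(b) The matrix $G=\sum_{n=0}^m b_nH^{(n)}(\tau)/n!$ satisfies $\|p(W)-W^\sigma G\|_2\le2e^{-m}$.*

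*Proof.* (a) Let $z_1,\dots,z_m$ be the zeros of the monic polynomial

$$y\mapsto\mathcal L[(y-z)^m]=\prod_l\Big(1-h_l\frac d{dy}\Big)y^m.$$

They are real, because $1-h\,d/dy$ preserves real-rootedness by Rolle's theorem. Comparing coefficients gives $\mathcal L[z^n]=\mathbb E[z_{\pi(1)}\cdots z_{\pi(n)}]$. The stated identity follows by expanding the product.

To locate the zeros, put $\omega=\sqrt{mk}/\tau$, so that $h_l\omega\le\sqrt{m/k}\le1/2$. Call $y_-<y_+$ *barriers* for a real-rooted polynomial $\chi$ if its zeros lie strictly between them and $|\chi'/\chi|\le\omega$ at both points. We claim that, for $0<h\omega\le1/2$, the points

$$y_\pm'=y_\pm+d_\pm,\qquad d_\pm=h(1\pm2h\omega),$$

are then barriers for $\tilde\chi=\chi-h\chi'$.

To the right of the zeros, $\Phi=\chi'/\chi$ is positive, decreasing and convex. So $\tilde\chi=\chi(1-h\Phi)$ has no zero in $[y_+,\infty)$. At $y_+'$ we have

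$$\frac{\tilde\chi'}{\tilde\chi}=\Phi+\frac{h|\Phi'|}{1-h\Phi}\le\Phi+d_+|\Phi'|\le\Phi(y_+)\le\omega.$$

To the left of the zeros, $\Psi=-\chi'/\chi$ is positive, increasing and convex. Each zero is at distance at least $1/\omega\ge2d_-$ from $y_-$. Hence $y_-'$ is still to the left of the zeros, and $\Psi(y_-')\le2\omega$. The polynomial $\tilde\chi=\chi(1+h\Psi)$ has no zero in $(-\infty,y_-']$. At $y_-'$ we have

$$-\frac{\tilde\chi'}{\tilde\chi}=\Psi-\frac{h\Psi'}{1+h\Psi}\le\Psi-d_-\Psi'\le\Psi(y_-)\le\omega.$$

This proves the claim. Starting from the barriers $\pm m/\omega$ for $y^m$, we obtain

$$|z_i-\tau|\le m/\omega+2\omega\sum_lh_l^2\le3\tau\sqrt{m/k}.$$

(b) We have $G=G_0(L)$, where $G_0(\mu)=e^{-\tau\mu}\sum_{n\le m}b_n(-\mu)^n/n!$. Let $\lambda$ be an eigenvalue of $W$, and put $\mu=1-\lambda^2$.

If $\tau\mu\le2m$, Cauchy's estimate for (5) on the circle of radius $8m/\tau$ gives

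$$|F(\mu)-G_0(\mu)|\le e^{m/4}\sum_{n>m}4^{-n}\le e^{-m}.$$

If $\tau\mu\ge2m$, then $|p(\lambda)|\le e^{-2m}$ by (3). Part (a) gives $|b_n|\le(\tau/2)^n$ for $n\le m$, so $|G_0(\mu)|\le e^{-\tau\mu/2}\le e^{-m}$. In both cases, $|p(\lambda)-\lambda^\sigma G_0(\mu)|\le2e^{-m}$. ∎

### C. A Nonnegative Expansion of the Memoryless Kernel

We first control how quickly a single entry of $H$ can vary.

**Lemma 3.** *Let $s>0$, $\zeta\in\mathbb C$ and $0<\beta\le\min\{\operatorname{Re}\zeta,\operatorname{Re}(1/\zeta)\}$. Then $|H_{ij}(\zeta s)|\le H_{ij}(s)^\beta$ for all $i,j$. If $|\zeta-1|\le r<1$, one may take $\beta=1-r$.*

*Proof.* The hypothesis implies $\beta\le1$, $\beta|\zeta|^2\le\operatorname{Re}\zeta$ and $\beta^2|\zeta|^2\le1$. By continuity, it suffices to prove $|v^TH(\zeta s)u|\le(v^TH(s)u)^\beta$ for strictly positive unit vectors $u,v$. For $0\le z\le s$, put

$$u(z)=H(z)u,\qquad v(z)=H(s-z)v,\qquad f(z)=H(\zeta z)u,$$

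and define

$$\omega_i=\big(v_i(z)/u_i(z)\big)^\beta,\qquad \mathcal E(z)=\sum_i\omega_i|f_i(z)|^2.$$

We show that $\mathcal E$ is nonincreasing. For a pair $i<j$, let

$$A=\sqrt{\omega_i}\,|f_i|,\quad B=\sqrt{\omega_j}\,|f_j|,\quad U=\frac{u_j(z)}{u_i(z)},\quad V=\frac{v_j(z)}{v_i(z)},\quad e^{2\psi}=\frac VU.$$

Differentiation gives $\mathcal E'=\sum_{i<j}(W^2)_{ij}\Delta_{ij}$, where

$$\begin{aligned}\Delta_{ij}={}&-2(\operatorname{Re}\zeta-\beta)(A^2+B^2)-\beta\big[(U+V)A^2+(U^{-1}+V^{-1})B^2\big]\\&+2\operatorname{Re}\big[\bar f_if_j(\zeta\omega_i+\bar\zeta\omega_j)\big].\end{aligned}$$

Put $y=\cosh\psi-1$. The arithmetic–geometric mean inequality and $\omega_j/\omega_i=e^{2\beta\psi}$ give

$$\Delta_{ij}\le4AB\Big[\sqrt{(\operatorname{Re}\zeta)^2+|\zeta|^2\sinh^2(\beta\psi)}-(\operatorname{Re}\zeta+\beta y)\Big].$$

Since $\cosh(\beta\psi)\le1+\beta^2y$, we have

$$|\zeta|^2\sinh^2(\beta\psi)\le|\zeta|^2(2\beta^2y+\beta^4y^2)\le2\beta y\operatorname{Re}\zeta+\beta^2y^2.$$

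Hence $\Delta_{ij}\le0$.

Let $h=v^TH(s)u$. Jensen's inequality gives $\mathcal E(0)\le h^\beta$ and $\sum_iv_i^2(u_i(s)/v_i)^\beta\le h^\beta$. By Cauchy–Schwarz, $|v^Tf(s)|^2\le\mathcal E(s)h^\beta\le h^{2\beta}$.

The last assertion of the lemma follows from $\operatorname{Re}\zeta\ge1-r$ and $\operatorname{Re}(1/\zeta)\ge1/(1+r)$. ∎

The next lemma is the central step. It expands $H$ in products of linear factors, with nonnegative coefficients and exponentially little mass in high degrees.

**Lemma 4.** *Let $\tau\ge1$, $\Lambda\ge6\log(2N\tau)$ and $r=1/(24\Lambda)$. There are matrices $C_{n_1n_2}\ge0$ such that, for $|w|\le1$,*

$$H(\tau(1+rw))=\sum_{n_1,n_2\ge0}C_{n_1n_2}(1+w)^{n_1}(1-w)^{n_2},\qquad\Big\|\sum_{n_1,n_2}6^{n_1+n_2}C_{n_1n_2}\Big\|_\infty\le3.$$

*Proof.* An *expansion* of a function is a representation as a power series in $1+w$ and $1-w$ with nonnegative coefficients. Its *cost* is the value obtained by replacing both $1+w$ and $1-w$ by $6$. Costs add and multiply when expansions are added and multiplied.

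Let $d=\lceil\log_2\tau\rceil$ and $s_q=2^{q-d}\tau$ for $0\le q\le d$. We construct an expansion of each entry of $H(s_q(1+rw))$ by induction on $q$. Call an entry *large* if $H_{ij}(s_q)\ge e^{-\Lambda}$, and *small* otherwise. Note that $\Lambda>8$.

*Large entries.* Write the entry as $f(w)=\sum_nf_nw^n$. Lemma 3 gives $|f(w)|\le f_0^{1-1/\Lambda}\le ef_0$ for $|w|\le24$. Hence $\sum_{n\ge1}6^n|f_n|\le ef_0/3\le f_0$. Now write

$$f=\Big(f_0-\sum_{n\ge1}|f_n|\Big)+\sum_{n\ge1}|f_n|\big(1+\operatorname{sgn}(f_n)w^n\big),$$

and use

$$1\pm w^n=2^{-n}\sum_{l=0}^n\binom nl\big(1\pm(-1)^l\big)(1+w)^{n-l}(1-w)^l.$$

The last expression is an expansion of cost $6^n$. So $f$ has an expansion of cost at most $2f_0$. We use it for every large entry at every level.

Write the matrix of costs at level $q$ as $B_q+S_q$, where $B_q$ contains the large entries and $S_q$ the small ones. We have shown that $B_q\le2H(s_q)$. We claim that the small entries can be expanded so that

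$$\epsilon_q:=\|S_q\|_\infty\le6^q\cdot2Ne^{-\Lambda/2}.\tag{6}$$

The right side is at most $1$, because $6^d\le(2\tau)^3$ and $e^{\Lambda/2}\ge(2N\tau)^3$.

*Small entries at level $0$.* With $s=s_0\le1$, the identity

$$H(s(1+rw))=e^{-s(1+r)}\exp\big(s(1-r)W^2+sr(1+w)W^2+sr(1-w)I\big)$$

provides an expansion. Let $Z(y)$ be the matrix obtained by replacing both $1\pm w$ by $y$. Then $Z(1)=H(s)$, and $Z(36)$ has row sums $e^{70sr}\le2$. By Cauchy–Schwarz, a small entry has cost

$$Z_{ij}(6)\le\sqrt{Z_{ij}(1)Z_{ij}(36)}\le2e^{-\Lambda/2}.$$

This proves (6) for $q=0$.

*Small entries at level $q+1$.* Take their expansions from the square of the level-$q$ matrix expansion. The cost matrix of that square satisfies

$$(B_q+S_q)^2\le4H(s_{q+1})+B_qS_q+S_qB_q+S_q^2.$$

Restricting to the small entries gives $\epsilon_{q+1}\le4Ne^{-\Lambda}+4\epsilon_q+\epsilon_q^2$. This implies (6) at level $q+1$.

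At level $d$ we have $s_d=\tau$ and $\|B_d+S_d\|_\infty\le3$. ∎

### D. Proof of Theorem 1: Acceleration Without Overshoot

Lemmas 2 and 4 combine into an entrywise bound.

**Proposition 2.** *Let $p$ be an $(a,\tau)$-filter and $\Lambda\ge6\log(2N\tau)$. Let $m\ge1$ be an integer with $k\ge(144\Lambda)^2m$. Then, for every weight matrix $W$,*

$$\min_{i,j}p(W)_{ij}\ge\tfrac13\Big(\min_{i,j}H_{ij}(\tau)\Big)^2-3e^{-m}.$$

*Proof.* Use the variable $w$ defined by $z=\tau(1+rw)$, with $r=1/(24\Lambda)$. The points $z_i$ of Lemma 2 then satisfy $|w|\le1/2$. For $f=\sum_nf_nw^n$, define

$$\mathcal Mf=\sum_{n\le m}f_n\,\mathcal L[w^n].$$

Thus $G_{ij}=\mathcal M[H_{ij}(\tau(1+rw))]$.

Consider $f=(1+w)^{n_1}(1-w)^{n_2}$, of degree $n=n_1+n_2$. If $n\le m$, Lemma 2(a) gives $\mathcal Mf=\mathcal Lf\ge2^{-n}$. If $n>m$, we use $|\mathcal L[w^l]|\le2^{-l}$ for $l\le m$ to obtain

$$\mathcal Mf\ge-(3/2)^n\ge2^{-n}-2^n.$$

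Fix $i,j$, and let $c_n=\sum_{n_1+n_2=n}(C_{n_1n_2})_{ij}$. Then $\sum_nc_n=H_{ij}(\tau)$ and $\sum_n6^nc_n\le3$. The expansion converges uniformly for $|w|\le1$, so $\mathcal M$ may be applied term by term. This gives

$$G_{ij}\ge\sum_{n\ge0}2^{-n}c_n-\sum_{n>m}2^nc_n\ge\frac{H_{ij}(\tau)^2}3-3^{-m}.$$

Here we used $(\sum c_n)^2\le(\sum2^{-n}c_n)(\sum2^nc_n)$. Multiplication by the stochastic matrix $W^\sigma$ does not decrease the smallest entry. Lemma 2(b) completes the proof. ∎

*Proof of Theorem 1(a).* The schedule (2) satisfies $\gamma_t\le\gamma_{t-1}\le e^{1/R}\gamma_t$. The increments of $1/\gamma_t$ are therefore at most $1/(gR)\le1/2$, and the schedule is regular.

For $t\le R$ we have $P_t=W^t\ge0$. Let $t>R$, and take $a,\tau$ from Lemma 1. The last $R$ terms of the sum in that lemma give

$$\gamma_t\tau\ge R/(6e)\ge R/17.\tag{7}$$

Put $T=2\ell/g^2$. On the orthogonal complement of $\mathbf 1$, the eigenvalues of $W$ satisfy $1-\lambda^2\ge g^2$. Also $a\ge g^2/2$.

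Suppose first that $\tau\ge T$. Then (3) gives $\|P_t-J\|_2\le e^{-g^2\tau/2}\le1/(2N)$, so every entry of $P_t$ is positive.

Now suppose that $\tau<T$. Since $\|H(T)-J\|_2\le e^{-g^2T}\le1/(2N)$, every entry of $H(T)$ is at least $1/(2N)=e^{-\ell}$. Lemma 3, with $\zeta=T/\tau$ and $\beta=\tau/T$, yields

$$H_{ij}(\tau)\ge e^{-\ell T/\tau}.$$

Choose $m=\lceil4\ell T/\tau\rceil$ and $\Lambda=12\log(2N/g)$. Then $m\le10\ell^2/(g^2\tau)$, and $\Lambda\ge6\log(2N\tau)$ because $\ell\le N$. By (7) and the choice of $R$,

$$k=\frac{(\gamma_t\tau)^2}{2\tau}\ge\frac{R^2}{578\,\tau}\ge(144\Lambda)^2\frac{10\ell^2}{g^2\tau}\ge(144\Lambda)^2m.$$

Proposition 2 now gives

$$\min_{i,j}(P_t)_{ij}\ge\tfrac13e^{-2\ell T/\tau}-3e^{-4\ell T/\tau}>0,$$

since $e^{2\ell T/\tau}\ge(2N)^2\ge16$. ∎

*Proof of Theorem 1(b).* For $t\ge t_0$ we have $\alpha_t=\alpha^\star$, and $1+\alpha^\star=2\sqrt{\alpha^\star}/\rho$. Let $U_n$ denote the Chebyshev polynomials of the second kind, with $U_{-1}=0$. Solving the recursion gives

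$$p_{t_0+n}(\lambda)=(\alpha^\star)^{n/2}\Big[U_n(\lambda/\rho)\,p_{t_0}(\lambda)-\sqrt{\alpha^\star}\,U_{n-1}(\lambda/\rho)\,p_{t_0-1}(\lambda)\Big].$$

On $[-1,1]$ we have $|U_n|\le n+1$ and, by (3), $|p_t|\le1$. This proves the norm bound.

Since $\sqrt{\alpha^\star}\le e^{-g}$, the bound is at most $(3/g)e^{-gn/2}$. Hence $T_c(\varepsilon)\le t_0+\lceil(2/g)\log(3/(g\varepsilon))\rceil$, which has the stated order. ∎

### E. Proof of Theorem 2: Unknown Gap

The schedules of Theorems 2 and 3 are regular and have the form $1/\gamma_t=\max\{1,t/\kappa_t\}$, with $\kappa_t\ge2$ nondecreasing. If $t\le\kappa_t$, then $P_t=W^t$. If $t>\kappa_t$, Lemma 1 gives

$$\tau\ge\max\Big\{\frac t3,\frac{t^2}{24\kappa_t}\Big\},\qquad k\ge\frac{\kappa_t}{48}.\tag{8}$$

*Proof of part (a).* We use the following theorem of Micchelli and Willoughby [21]. If $A$ is a symmetric nonnegative matrix with eigenvalues $\nu_1\le\dots\le\nu_N$, then $\prod_{i\le j}(A-\nu_iI)\ge0$ for each $j$. Applied to $A=W^2$ together with Newton's interpolation formula, it shows that $\varphi(L)\ge0$ whenever

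$$(-1)^j\varphi^{(j)}\ge0\ \text{ on }[0,1],\qquad0\le j<N.\tag{9}$$

Let $t>\kappa_t$, so that $k\ge16N\log t$ by (8). We verify (9) for

$$\varphi(\mu)=F(\mu)-4^{-N}e^{-2\tau\mu}+\xi e^{-\mu},\qquad\xi=9t^{3N}e^{-k/2}.$$

The $j$th derivative of the middle term has modulus at most $(\tau/2)^je^{-2\tau\mu}$.

On $[0,a/2]$ we have $1-h_l\mu\ge e^{-2h_l\mu}$. Differentiating the product $F$ therefore gives

$$(-1)^jF^{(j)}(\mu)\ge(\tau-j/a)^je^{-2\tau\mu}\ge(\tau/2)^je^{-2\tau\mu},$$

so (9) holds on this interval.

For the remaining interval we use Markov's inequality [24]: on an interval of length $D$, a polynomial $q$ of degree $n$ satisfies $\max|q'|\le(2n^2/D)\max|q|$. By (3), $|p_t(\lambda)|\le e^{-k/2}$ when $\lambda^2\le1-a/2$. Hence $|F|\le2t^2e^{-k/2}$ on $[a/2,1]$, where for odd $t$ we bound $p_t(\lambda)/\lambda$ by $\max|p_t'|$. Repeated use of Markov's inequality gives $|F^{(j)}|\le2t^{2N}e^{-k/2}$ there. The middle term contributes at most $t^{3N}e^{-k}$. The sum of these bounds is at most $\xi/e$, which proves (9).

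Consequently, $F(L)\ge4^{-N}H(2\tau)-\xi H(1)$. Since $H(s)-J$ is positive semidefinite,

$$H_{ij}(2\tau)\ge H_{ii}(2\tau-1)H_{ij}(1)\ge H_{ij}(1)/N.$$

The inequality $k\ge16N\log t$ gives $\xi\le4^{-N}/N$. Hence $F(L)\ge0$, and $P_t=W^\sigma F(L)\ge0$.

If $W$ has gap at least $\delta$, then (3) and (8) give

$$\|P_t-J\|_2\le\exp\Big(-\min\Big\{N,\ \frac\delta{24}\max\{t,t^2/\kappa_t\}\Big\}\Big).$$

This also holds for $t\le\kappa_t$, and it implies the stated convergence time. ∎

*Proof of part (b).* Put $f(z)=p(1+z)$ and $u(s)=\log\max_{|z|\le s}|f(z)|\ge0$. We show that the degree bounds $u(s)$ by a multiple of $\sqrt s$, whereas nonnegativity forces almost linear growth over a long range.

A two-node block with eigenvalues $1$ and $\lambda$ produces the entries $(1\pm p(\lambda))/2$. Hence $|p|\le1$ on $[-1,1]$. Bernstein's inequality [24] then bounds $|p|$ by $e^{ty}$ inside the ellipse with foci $\pm1$ and semi-major axis $\cosh y$. Thus

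$$u(s)\le t\sqrt{2s}.\tag{10}$$

Fix an integer $B\ge1000$ with $B^\eta\ge10$. Put $n=100B^4$ and $m=\lfloor M/n\rfloor$. We claim that, whenever $Bs\le1$ and $u(Bs)\le m$,

$$u(s)\le u(s/B)+2+\frac5B\,u(Bs).\tag{11}$$

To prove this, let $\mu=Bs/10$, $\tilde f(y)=f(\mu y)$, $d=B^{-2}$ and $\nu=1/n=d^2/100$. Then $|\tilde f|\le e^m$ for $|y|\le10$, and $|\tilde f|\le K:=e^{u(s/B)}$ for $|y|\le10d$.

Form $m$ blocks of $n$ nodes, and mark one node in each block. Let $L_0$ equal $I-\mathbf 1\mathbf 1^T/n$ on each block and zero elsewhere. Let $L_1$ be the Laplacian of a path through the marked nodes. For small $w>0$, the matrix $W=I-\mu(L_0+wL_1)$ is a weight matrix.

On $|y|=10$, the entry of $(yI+L_0+wL_1)^{-1}$ between the first and $j$th marked nodes is $w^{j-1}\Gamma(y)^j+O(w^j)$, where

$$\Gamma(y)=\frac\nu y+\frac{1-\nu}{y+1}=\frac{y+\nu}{y(y+1)}.$$

Applying Cauchy's formula to $p(W)\ge0$ and letting $w\to0$, we find that

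$$a_j:=\frac1{2\pi i}\oint_{|y|=10}\tilde f(y)\Gamma(y)^j\,dy$$

is nonnegative for $1\le j\le m$. For all $j$ we have $|a_j|\le10e^m9^{-j}$.

Let $\Phi(x)=\sum_{j\ge1}a_jx^{j-1}$ for $|x|\le2$. The terms with $j>m$ have total modulus at most $2$. Summing under the integral and taking residues gives

$$(y_1-y_2)\Phi(x)=(y_1+\nu)\tilde f(y_1)-(y_2+\nu)\tilde f(y_2),\tag{12}$$

where $y_1,y_2$ are the roots of $y^2+(1-x)y-\nu x$.

At $x_0=1+2d$, these roots lie in $[2d,2.01d]$ and $[-0.01d,0]$, so $|\Phi(x_0)|\le2K$. Because the first $m$ coefficients are nonnegative, it follows that $|\Phi(x)|\le2K+4\le6K$ for $|x|\le x_0$.

Now let $|y_1+1|=1+d$, so that $|y_1|\ge d$, and take $x=1/\Gamma(y_1)$. Then $y_1$ is a root of the quadratic, and $|x|\le(1+d)/(1-d/100)\le x_0$. The other root $y_2=-\nu x/y_1$ has modulus at most $d/50$. Equation (12) gives $|\tilde f(y_1)|\le7K$. By the maximum principle, this bound holds on the disk $|y+1|\le1$.

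Apply Hadamard's three-circle theorem with center $-1$ and radii $1$, $1+10/B$ and $9$. The middle disk contains $\{|y|\le s/\mu\}$, and the largest lies in $\{|y|\le10\}$. We obtain $u(s)\le\log(7K)+(5/B)u(Bs)$, which proves (11).

It remains to iterate (11). Choose $s_1$ with $u(s_1)=\log B$, and put $s_j=B^{j-1}s_1$ and $u_j=u(s_j)$. Schwarz's lemma gives $|f(z)-1|\le(B+1)|z|/s_1$ for $|z|\le s_1$. Hence $u_0\le\log3$, so $u_1\ge2(u_0+2)$. Since $|f(-\delta)-1|\ge1/2$, it also gives $s_1\le4B\delta$.

Let $j$ be the least positive integer with $B^j>m$. Then $B^{j-1}\ge M/(nB)$. We claim that

$$u_j\ge(B/10)^{j-1}.$$

This is clear if $j=1$. If $j>1$, then $B^{j-1}\le m$, so the claim is also clear when $u_j>m$. Otherwise, $s_j\le4B\delta m\le1$, and (11) applies at $s_1,\dots,s_{j-1}$. At each of these points, the inequality $u_i\ge2(u_{i-1}+2)$ implies

$$u_{i+1}\ge(B/10)u_i\ge2(u_i+2),$$

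and the claim follows by induction. Finally, (10) gives

$$t\ge\frac{u_j}{\sqrt{2s_j}}\ge\frac{B^{(j-1)(1/2-\eta)}}{\sqrt{8B\delta}}\ge c_\eta M^{1/2-\eta}\delta^{-1/2}.\qquad∎$$

### F. Proof of Theorem 3: Prediction

We first show that every $(a,\tau)$-filter for which $k/\ell$ exceeds a sufficiently large absolute constant satisfies

$$\|p(W)-W^\sigma H(\tau)\|_\infty=O(\ell/k).\tag{13}$$

If $|\zeta-1|\le r<1$, then $\cos\arg\zeta\ge1-r^2$. Apply Lemma 3 at time $|\zeta|s$ with the factor $\zeta/|\zeta|$, and then Jensen's inequality to each row. This gives $\|H(\zeta s)\|_\infty\le N^{r^2}$, a bound that also follows from the analyticity theorem of Liskevich and Perelmuter [25]. Cauchy's estimate with $r^2=n/(n+\ell)$ yields

$$\frac{s^n}{n!}\|H^{(n)}(s)\|_\infty\le e^n\Big(\frac{n+\ell}n\Big)^{n/2},\qquad n\ge1.\tag{14}$$

Cauchy's estimate for (5), on the circle $|\tau\mu|^2=nk$, gives $|b_n|\le n!\,\tau^n(e/(nk))^{n/2}$. Therefore

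$$\frac{|b_n|}{n!}\|H^{(n)}(\tau)\|_\infty\le\Big(\frac{e^3(n+\ell)}k\Big)^{n/2}.$$

Take $m=\lceil\ell+\log k\rceil$. For large $k/\ell$ we have $k\ge128m$ and $e^3(m+\ell)\le k/4$. Since $b_0=1$ and $b_1=0$, summing over $2\le n\le m$ gives $\|G-H(\tau)\|_\infty=O(\ell/k)$. Lemma 2(b) adds an error of at most $2\sqrt Ne^{-m}\le2/k$. This proves (13).

For $t\le\kappa$, take $n_t=t$. For $t>\kappa$, take $n_t=2\lfloor\tau\rfloor+\sigma$, which is at least $t^2/(24\kappa)$ by (8). The monomial $\lambda^{n_t}$ is a $(1,\lfloor\tau\rfloor)$-filter, and $\lfloor\tau\rfloor\ge k\ge\kappa/48$.

Apply (13) to both $p_t$ and $\lambda^{n_t}$, and compare $H(\tau)$ with $H(\lfloor\tau\rfloor)$ using (14) with $n=1$. The result is $\|P_t-W^{n_t}\|_\infty=O(\ell/\kappa)$. This is at most $\varepsilon$ when $C$ is large enough. ∎

### G. Proof of Proposition 1: Overshoot on the Chain

The eigenvalues of $W$ are $\lambda(\xi_j)$, where $\lambda(\xi)=(1+2\cos\xi)/3$ and $\xi_j=\pi j/N$. The corresponding eigenvectors are $\phi_j(q)=\cos(\xi_j(q-\tfrac12))$, $1\le q\le N$. Since $1-\alpha^\star=\Theta(1/N)$, the number $(\alpha^\star)^N$ is bounded away from zero.

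For $\xi\in[\pi/3,\pi/2]$, put $\theta(\xi)=\arccos(\lambda(\xi)/\rho)$. Solving (1) with $p_{-1}=p_0=1$ gives

$$p_N(\lambda(\xi))=(\alpha^\star)^{N/2}\operatorname{Re}\big[A(\xi)e^{iN\theta(\xi)}\big],\qquad A=1-i\,\frac{\cos\theta-\sqrt{\alpha^\star}}{\sin\theta}.$$

As $N\to\infty$, the function $\theta$ converges in $C^2$ on this interval to $2\arcsin(\sqrt{2/3}\,\sin(\xi/2))$, whose second derivative is strictly negative there. The functions $A$ and $A'$ remain bounded.

Van der Corput's second-derivative test [26, Theorem 2.2] states that $\sum_je^{i\psi(j)}=O(\sqrt N)$ over any interval of length at most $N$ on which $|\psi''|=\Theta(1/N)$. We combine it with partial summation. In the sums below, $j$ ranges over the indices with $\xi_j\in[\pi/3,\pi/2]$.

For $v=\sum_jp_N(\lambda(\xi_j))\phi_j$, the test gives $\max_q|v_q|=O(\sqrt N)$. Applied to the phase $2N\theta$, it also gives

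$$(P_Nv)_1=\sum_jp_N(\lambda(\xi_j))^2\cos\frac{\xi_j}2=\frac{(\alpha^\star)^N}2\sum_j|A(\xi_j)|^2\cos\frac{\xi_j}2+O(\sqrt N)=\Omega(N).$$

The first row of $P_N$ thus has absolute sum $\Omega(\sqrt N)$, while its sum is $1$. Taking $x(0)$ to be the indicator of its negative entries proves the proposition. ∎

## VI. Concluding Remarks

For fixed symmetric stochastic weights, the square-root acceleration provided by two memory taps is compatible with the convex hull guarantee of memoryless consensus. Given the network size and a bound on the spectral gap, a gradual increase of the mixing parameter keeps every transition matrix $P_t$ doubly stochastic and leaves the asymptotic rate unchanged. Without a gap bound, the same guarantee costs polynomial filters a factor of $\min\{N,1/\delta\}^{1/2}$, up to logarithmic and subpolynomial factors.

We have not determined the shortest possible initial phase, and some of the logarithmic factors in Theorem 1 may be removable. It also remains open whether a comparable guarantee holds for asynchronous updates or time-varying topologies.
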